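# A SHORT PROOF OF WELL-POSEDNESS, FOR A DENSE SET OF PARAMETERS, OF A QUASILINEAR PARABOLIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of Farag, Talaat and Kamal, in which a control $v=(v_0,v_1,v_2)\in l_2^3$ enters the coefficients of a quasilinear parabolic equation and a boundary misfit plus $\beta\|v-\omega\|^2$ is minimized. Assuming that the coefficients are continuous and that an admissible control exists, we prove that for each $\beta>0$ there is exactly one optimal control for a dense set of $\omega\in l_2^3$. The proof consists of one compactness argument and one elementary inequality, and it quotes no variational principle. We also show that the published assertion of existence for all $\beta\ge0$ and all $\omega$ is false.

**AMS Subject Classification:** 49J20, 49J27, 49K40

**Key Words:** optimal control, quasilinear parabolic equation, control in the coefficients, dense existence and uniqueness

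## 1. Introduction

Control problems in which the control acts on the coefficients of a differential equation are usually nonconvex, and they may have no solution [3]. A classical remedy is to add a multiple of $\|v-\omega\|^2$ to the cost and to ask for solvability for a dense set of $\omega$ [4–6]. Farag, Talaat and Kamal [1] apply this to a quasilinear parabolic equation. They assert existence for all $\beta\ge0$ (their Theorem 3.3) and unique solvability for $\beta>0$ and a dense set of $\omega$ (their Theorem 4.1).

The first assertion is false. Its proof applies the Weierstrass theorem to a closed bounded set in $l_2$, which need not be compact, and Example 5.1 below is a counterexample for each $\beta\geq 0$. We prove the second assertion, including its existence part, for each fixed $\beta>0$ and a dense set of triples $\omega=(\omega_0,\omega_1,\omega_2)$. The components may even range independently over three dense subsets of $l_2$. The wording of [1] could also be read as giving one set for all three components, or one set for all $\beta$. Examples 5.2 and 5.3 show that both of these readings are false.

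The proof in [1] has two parts. The first is an estimate for the difference of two states. It needs Lipschitz and differentiability assumptions, and a pointwise bound on $\nabla y$ taken from [2]. We replace it by a standard compactness argument that needs none of these.

The second part is a citation of Goebel's theorem [6], which contains the difficulty of minimizing without compactness. Results of that type also follow from Ekeland's principle and generic differentiability [7], or from Stegall's principle [8]; see also [9]. We prove the required case, which is not itself new, directly in Theorem 3.2. The closest earlier argument is that of Borwein and Preiss [10], refined in [11, 12]. From it we take the idea of adding squared distances to successive approximate minimizers, and of merging them into one square in Hilbert space. Our simplification is that, on a bounded set and with factorial weights, a single subtraction controls every minimizing sequence. The nested sets of [11, 12] are then unnecessary, and no category or differentiability theorem is used.

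## 2. Formulation of the Problem

Let $D\subset\mathbb R^n$ be a bounded domain with Lipschitz boundary $\Gamma$ and outer normal $\nu$. Put $\Omega=D\times(0,T]$ and $S=\Gamma\times(0,T]$. The controls lie in the Hilbert space $H=l_2^3$, with $\|v\|^2=\sum_{m=0}^2\|v_m\|_{l_2}^2$, and belong to
$$V=\{v\in H:\ \|v_m\|_{l_2}\le R_m,\ m=0,1,2\}.$$
Given $\phi\in L_2(D)$ and $g,f_0\in L_2(S)$, consider the system
$$
\begin{gathered}
y_t-\sum_{i=1}^n\big(\lambda_i(y,v_0)y_{x_i}\big)_{x_i}+\sum_{i=1}^nB_i(y,v_1)y_{x_i}=f(x,t,v_2)\quad\text{in }\Omega,\\
y(\cdot,0)=\phi,\qquad \sum_{i=1}^n\lambda_i(y,v_0)y_{x_i}\cos(\nu,x_i)=g\quad\text{on }S,
\end{gathered}\tag{1}
$$
under the restrictions
$$r_1\le y\le r_2,\qquad \nu_0\le\lambda_i(y,v_0)\le\mu_0,\qquad \nu_1\le B_i(y,v_1)\le\mu_1\quad\text{a.e. in }\Omega.\tag{2}$$
The constants $R_m,r_j,\nu_j,\mu_j$ are positive.

**Assumption 2.1.** The functions $\lambda_i$ and $B_i$ are continuous on $[r_1,r_2]\times l_2$.

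**Assumption 2.2.** The map $v_2\mapsto f(\cdot,\cdot,v_2)$ is continuous from the ball $\|v_2\|_{l_2}\le R_2$ into $L_2(\Omega)$.

Both follow from Assumptions 2.2–2.4 of [1]. Write $X=L_2(0,T;H^1(D))$.

**Definition 2.1.** A *state* for $v\in V$ is a function $y\in X\cap C([0,T];L_2(D))$ that satisfies (2) and
$$-\int_\Omega y\eta_t-\int_D\phi\,\eta(\cdot,0)=\ell_{v,y}(\eta)\tag{3}$$
for all $\eta\in H^1(\Omega)$ with $\eta(\cdot,T)=0$, where
$$\ell_{v,y}(\eta)=\int_Sg\eta+\int_\Omega\Big[f(x,t,v_2)\eta-\sum_{i=1}^n\big(\lambda_i(y,v_0)\eta_{x_i}+B_i(y,v_1)\eta\big)y_{x_i}\Big].$$
The set of controls that have a state is denoted by $U$.

**Assumption 2.3.** The set $U$ is not empty.

This is tacit in [1], and without it there is nothing to minimize.

**Definition 2.2.** For $\beta\ge0$ and $\omega\in H$, a *solution of problem* (1)–(4) is a control that minimizes over $U$ the functional
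$$J_\beta(v)=J_0(v)+\beta\|v-\omega\|^2,\qquad J_0(v)=\inf_{y\text{ a state for }v}\ \int_S(y-f_0)^2.\tag{4}$$

In [1] each control has only one state, so (4) is the functional studied there. We shall not need uniqueness of the state.

Let $W=\{y\in X: y_t\in X'\}$. We use the boundedness of the trace map $X\to L_2(S)$ and two textbook facts [13, Chapter III].

**(A)** The space $W$ embeds in $C([0,T];L_2(D))$, and $2\langle y_t,y\rangle=\|y(T)\|_{L_2(D)}^2-\|y(0)\|_{L_2(D)}^2$ for $y\in W$. If $y\in X$ and $\ell_{v,y}\in X'$, then (3) is equivalent to $y\in W$, $y_t=\ell_{v,y}$, $y(0)=\phi$.

**(B)** (Aubin–Lions.) The embedding $W\subset L_2(\Omega)$ is compact.

## 3. The Existence Theorem

We first pass to the limit in the equation.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, if $v^k\in U$ and $v^k\to v$ in $H$, then $v\in U$ and $J_0(v)\le\liminf J_0(v^k)$.*

*Proof.* Clearly $v\in V$. Pass to a subsequence along which $J_0(v^k)$ tends to its lower limit. Choose states $y_k$ for $v^k$ with $\int_S(y_k-f_0)^2\le J_0(v^k)+1/k$.

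The functions $f(\cdot,\cdot,v_2^k)$ are bounded in $L_2(\Omega)$, and $|y_k|\le r_2$. Testing $\partial_ty_k=\ell_{v^k,y_k}$ with $y_k$, and using (A), (2) and the trace bound, we get
$$\nu_0\|\nabla y_k\|_{L_2(\Omega)}^2\le C\big(1+\|\nabla y_k\|_{L_2(\Omega)}\big)$$
with $C$ independent of $k$. Thus $(y_k)$ is bounded in $X$, and by the equation it is bounded in $W$. By (B), a subsequence converges to some $y$ weakly in $W$ and almost everywhere in $\Omega$.

Now $\lambda_i(y_k,v_0^k)\to\lambda_i(y,v_0)$ and $B_i(y_k,v_1^k)\to B_i(y,v_1)$ almost everywhere, so (2) holds in the limit. By dominated convergence,
$$\lambda_i(y_k,v_0^k)\eta_{x_i}+B_i(y_k,v_1^k)\eta\ \longrightarrow\ \lambda_i(y,v_0)\eta_{x_i}+B_i(y,v_1)\eta\quad\text{in }L_2(\Omega).$$
Since $\nabla y_k\rightharpoonup\nabla y$ and $f(\cdot,\cdot,v_2^k)\to f(\cdot,\cdot,v_2)$ in $L_2(\Omega)$, identity (3) also holds in the limit. Hence $y$ is a state for $v$. Finally, the traces converge weakly in $L_2(S)$, so
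$$J_0(v)\le\int_S(y-f_0)^2\le\liminf J_0(v^k).\qquad\square$$

The next theorem takes the place of compactness of the set of controls.

**Theorem 3.2.** *Let $U$ be any nonempty bounded subset of a real Hilbert space $H$, let $F:U\to[0,\infty)$ be any function, and let $\beta>0$. For a dense set of $\omega\in H$, every minimizing sequence of $F(v)+\beta\|v-\omega\|^2$ on $U$ is a Cauchy sequence.*

*Proof.* Dividing by $\beta$, we may take $\beta=1$. Fix $u_0\in H$ and $0<\varepsilon<1/2$, and let $d$ be the diameter of $U\cup\{u_0\}$. Put $\alpha_k=\varepsilon/k!$ for $k\ge1$, and $\alpha_0=1-\sum_{k\ge1}\alpha_k>0$. Comparison with a geometric series gives $\sum_{j>k}\alpha_j\le\alpha_k/k$ for $k\ge1$.

For $k=1,2,\dots$ in turn, let
$$F_k(v)=F(v)+\sum_{j<k}\alpha_j\|v-u_j\|^2,$$
and choose $u_k\in U$ with $F_k(u_k)\le\inf_UF_k+\alpha_k/k$. Set $\omega=\sum_{j\ge0}\alpha_ju_j$. Then $\|\omega-u_0\|\le2\varepsilon d$, so the points $\omega$ obtained in this way are dense. Because the weights sum to $1$,
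$$G(v):=F(v)+\sum_{j\ge0}\alpha_j\|v-u_j\|^2=F(v)+\|v-\omega\|^2+\text{const}.$$

For $v\in U$ and $k\ge1$ we have
$$G(v)\ge\inf_UF_k+\alpha_k\|v-u_k\|^2,\qquad \inf_UG\le G(u_k)\le\inf_UF_k+(1+d^2)\frac{\alpha_k}{k}.$$
The last inequality holds because the term $j=k$ vanishes at $u_k$, and the later terms total at most $d^2\alpha_k/k$. Subtracting,
$$\|v-u_k\|^2\le\frac{G(v)-\inf_UG}{\alpha_k}+\frac{1+d^2}{k}.\tag{5}$$
Hence every minimizing sequence $(v^p)$ satisfies
$$\limsup_{p,q\to\infty}\|v^p-v^q\|\le2\sqrt{(1+d^2)/k}$$
for every $k$, and so it is Cauchy. $\square$

Returning to problem (1)–(4), let $K(\beta)$ be the set of $\omega\in H$ for which every minimizing sequence of $J_\beta$ on $U$ is Cauchy.

**Theorem 3.3.** *Under Assumptions 2.1–2.3, for each $\beta>0$ the set $K(\beta)$ is dense in $H$. For $\omega\in K(\beta)$, every minimizing sequence converges to a solution of problem (1)–(4).*

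*Proof.* Density is Theorem 3.2 with $F=J_0$. A minimizing sequence converges because $H$ is complete. By Theorem 3.1 its limit lies in $U$ and minimizes $J_\beta$. $\square$

**Remark 3.1.** Existence for all $\beta\ge0$ and all $\omega$ does hold if, in addition, Assumptions 2.1 and 2.2 are satisfied sequentially with the weak topology on $l_2$. This is the case, for instance, when the coefficients depend on finitely many coordinates. Indeed, a minimizing sequence has a subsequence converging weakly to a point of $V$, the proof of Theorem 3.1 applies to it unchanged, and the norm is weakly lower semicontinuous.

## 4. The Uniqueness Theorem

The main result now follows at once.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, for each $\beta>0$ and every $\omega$ in the dense set $K(\beta)\subset l_2^3$, problem (1)–(4) has exactly one solution, and every minimizing sequence converges to it in norm.*

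*Proof.* Theorem 3.3 gives existence and convergence. If $v$ and $v'$ are solutions, then $v,v',v,v',\dots$ is a minimizing sequence. It is therefore Cauchy, and $v=v'$. $\square$

The following supplement lets the three components of $\omega$ be chosen separately.

**Corollary 4.1.** *Under Assumptions 2.1–2.3, for each $\beta>0$ there are dense sets $K_0,K_1,K_2\subset l_2$ with $K_0\times K_1\times K_2\subset K(\beta)$.*

*Proof.* Let $O_p$ be the set of $\omega$ such that, for some $\delta>0$, the set $\{v\in U:J_\beta(v)\le\inf_U J_\beta+\delta\}$ has diameter less than $1/p$. Then $K(\beta)=\bigcap_{p\ge1}O_p$. Each $O_p$ is open, because $J_\beta$ depends continuously on $\omega$, uniformly on the bounded set $U$. So $K(\beta)$ is a dense $G_\delta$ set.

Let $Q$ be a countable dense subset of $l_2$. By Baire's theorem there is a point $b\in\bigcap_{q\in Q^3}(K(\beta)-q)$. Take $K_m=b_m+Q$. $\square$

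## 5. Counterexamples

Nothing in this section is needed for the proofs above. All three examples come from one family. Let $D$ be smooth, let $a>0$, and let $h_1,h_2$ be nonnegative continuous polynomials on $l_2$. Put $M=(a/\int_St^2)^{1/2}$ and
$$\lambda_i=1,\qquad B_i=1+Mh_1(v_1),\qquad f=1+M(1-h_2(v_2)),$$
$$\phi=c+x_1,\qquad g=\cos(\nu,x_1),\qquad f_0=(c+x_1)|_S.$$
For each $v$, system (1) is linear with constant coefficients, and its unique weak solution is
$$y=c+x_1+Mt\big(1-h_1(v_1)-h_2(v_2)\big).$$
Since $h_1,h_2$ are bounded on balls, we can choose $c$ and the constants in (2) so that $U=V$. The coefficients are independent of $y$, smooth in $v$ and Lipschitz on balls, so all the assumptions of [1] hold. Moreover,
$$J_0(v)=a\big(1-h_1(v_1)-h_2(v_2)\big)^2.$$
Below, $e_1,e_2,\dots$ is the standard basis of $l_2$.

**Example 5.1** (there may be no solution). Given $\beta\ge0$, take $R_m=1$, $\omega=0$, $a=\beta+1$, $h_1=0$ and $h_2(z)=\sum_{j\ge1}(1-1/j)z_j^2$. Let $p(s)=a(1-s)^2+\beta s$ on $[0,1]$.

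If $v_2\ne0$, then $h_2(v_2)<\|v_2\|^2\le1$, so $J_\beta(v)>p(\|v_2\|^2)\ge\min p$. If $v_2=0$, then $J_\beta(v)\ge p(0)>\min p$, because $p'(0)<0$. On the other hand, $J_\beta(0,0,\sqrt s\,e_j)\to p(s)$ as $j\to\infty$ for each $s\in[0,1]$. Thus the infimum equals $\min p$ and is not attained. This disproves Theorem 3.3 of [1].

**Example 5.2** (one dense set cannot serve for all three components). Given $\beta>0$, take $R_m=1$, $a=16\beta$ and $h_1(z)=h_2(z)=\|z\|^4$. First let $\omega=0$. If $v_1=v_2$ and $s=\|v_1\|^2$, then
$$J_\beta(v)\ge16\beta(1-2s^2)^2+2\beta s\ge1.2\,\beta,$$
as one sees by treating $s\le0.6$ and $s\ge0.6$ separately. However, $J_\beta(0,e_1,0)=\beta$.

Since $J_\beta$ is continuous in $\omega$ uniformly on $V$, no control with $v_1=v_2$ is optimal when $\omega=(w,w,w)$ and $\|w\|$ is small. For such $\omega$, exchanging $v_1$ and $v_2$ preserves $J_\beta$. The problem therefore has either no solution or at least two. Every dense subset of $l_2$ contains such a $w$.

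**Example 5.3** (the dense set must depend on $\beta$). Take $R_m=2$, $a=1$, $h_1=0$ and $h_2(z)=z_1^4$. Let $\|\omega\|<1/4$, let $w$ be the first coordinate of $\omega_2$, and put
$$P_\beta(\sigma)=(1-\sigma^4)^2+\beta(\sigma-w)^2,\qquad\sigma\in\mathbb R.$$
For $\beta>0$, every minimizer $\sigma$ of $P_\beta$ lies in $[-1,1]$. Replacing the coordinate $w$ of $\omega$ by $\sigma$ gives a solution of the control problem.

Suppose that $P_\beta$ has only one minimizer $\sigma(\beta)$ for every $\beta>0$. By compactness, $\sigma(\beta)$ is continuous. Also $|\sigma(\beta)|\to1$ as $\beta\to0$, and $\sigma(\beta)\to w$ as $\beta\to\infty$. Hence $|\sigma(\beta)|=1/2$ for some $\beta$. At that point $P_\beta'=0$ gives $2\beta|\sigma-w|=15/16$, so $2\beta\le15/4$. Then $P_\beta''(\sigma)=2\beta-41/8<0$, which is impossible at a minimum. So for every $\omega$ with $\|\omega\|<1/4$, uniqueness fails for some $\beta>0$.

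## 6. Conclusion

For continuous coefficients, a nonempty admissible set and fixed $\beta>0$, the control problem of [1] has a unique solution for a dense set of $\omega$. The proof needs only one passage to the limit in the equation and inequality (5). Under the hypotheses of [1], neither existence nor uniqueness holds for every $\omega$.
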